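# Noise-Resistant Consensus Networks Need Large Degrees or Loops of Many Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**—The small coherence of noisy consensus on many scale-free networks has been attributed to their hubs and to their cycles of many different lengths. In this paper, we determine how far either feature can replace the other. We first prove that every connected undirected network with arbitrary positive gains, weighted degrees $d_1\ge\dots\ge d_N$, and at most $s$ distinct cycle lengths has first-order coherence at least
$$\frac{c}{\ln(s+2)}\sum_{k=1}^{N}\frac1{d_1+\dots+d_k},$$
where $c>0$ is an absolute constant. We then construct binary networks showing that this bound, combined with the known bound in terms of the average degree, is sharp up to constant factors. The construction works for every $s\ge1$ and every degree profile that obeys a growth condition, with degrees prescribed up to a constant factor. Consequently, the number of cycle lengths needed for bounded coherence is a power of $N$ for bounded degrees and a power of $\ln N$ for exponential degree tails. For power laws with exponent $\gamma>2$, one length is enough. The main tool is a new theorem on small balanced cuts in graphs with few cycle lengths.

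## I. Introduction

In a consensus protocol, agents try to agree on a value by comparing their states with those of their neighbors [1]. When the agents are disturbed by noise, their states keep fluctuating about the network average. The mean steady-state variance of these fluctuations is the first-order network coherence $H_{\mathrm{FO}}$ [2], [3]. A family of networks resists noise if $H_{\mathrm{FO}}$ stays bounded as the number $N$ of agents grows.

Yi, Zhang, and Patterson [4] proved that $H_{\mathrm{FO}}$ is asymptotically at least $1/(2\rho)$, where $\rho$ is the average degree. They also found that several real and model scale-free networks have constant coherence, and gave a heuristic explanation in terms of hubs and cycles of various lengths. Two networks with $H_{\mathrm{FO}}\sim\ln N$ support this explanation. The Farey graph [5] has many cycle lengths but no power-law tail, and the Koch network [6] has a power-law tail but only triangles.

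The bound $1/(2\rho)$ reflects neither feature, which raises several questions. Is there a lower bound on coherence in terms of hubs and cycle lengths? How many cycle lengths does a network with given degrees need in order to resist noise? Are both features necessary?

In this paper, we answer these questions up to constant factors. First, we show that a graph with few cycle lengths has a fairly balanced cut of weight at most 15 times its maximum degree. Then, we deduce the lower bound stated in the abstract, for all connected undirected networks and all positive gains. Finally, we construct deterministic binary networks that match it, up to a constant factor and an additive constant. They exist for every $s\ge1$ and for a class of degree profiles that includes bounded degrees, exponential tails, and power laws with $\gamma>2$.

## II. Preliminaries

In this section, we fix notation, describe the dynamics, and collect the earlier results that we use.

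### A. Graph and Matrix Notation

A network is a finite simple undirected graph $G=(V,E)$ on $N$ vertices with a gain $w_e>0$ on each edge. It is *binary* if all gains equal 1. The *degree* of a vertex is the sum of the gains of its edges, and its *valency* is its number of neighbors. We list the degrees as $d_1\ge\dots\ge d_N$ and write
$$D_k=d_1+\dots+d_k,\qquad \rho=D_N/N .$$
For $A\subseteq V$, let $\partial(A)$ be the total gain of the edges with exactly one end in $A$. The length of a cycle of $G$ is its number of edges.

The Laplacian $\mathbf L$ is the symmetric matrix with $f^\top\mathbf Lf=\sum_{uv\in E}w_{uv}(f_u-f_v)^2$. If $G$ is connected, its eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$.

### B. Noisy Consensus Dynamics and Electrical Networks

Let $G$ be connected with $N\ge2$. The states evolve by $\mathrm dx=-\mathbf Lx\,\mathrm dt+\mathrm dW$, where $W$ is a vector of independent standard Wiener processes. Let $\Omega_{uv}$ be the effective resistance between $u$ and $v$ when the gains are read as conductances. It is a metric [7] and satisfies $\Omega_{uv}\le2/\lambda_1$. The coherence is [2], [4]
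$$H_{\mathrm{FO}}=\frac1{2N}\sum_{i=1}^{N-1}\frac1{\lambda_i}=\frac1{2N^2}\sum_{u<v}\Omega_{uv}. \tag{1}$$
Since $\sum_i\lambda_i=\rho N$, the Cauchy–Schwarz argument of [4] gives
$$H_{\mathrm{FO}}\ge\frac{(N-1)^2}{2\rho N^2}\ge\frac1{8\rho}. \tag{2}$$

### C. Three Known Results

The *torso* of a set $B\subseteq V$ is obtained from $G[B]$ by joining any two vertices that have neighbors in a common component of $G-B$.

**Lemma II.1** (Tutte [8]; see [9] for this form). *Every graph $G$ has a tree-decomposition in which adjacent bags share at most two vertices, and the torso of each bag is 3-connected or has at most three vertices. Moreover, $G$ contains a subdivision of each torso.*

**Lemma II.2** (Jackson and Wormald [10]). *For each $\nu\ge3$ there is $\beta>0$ such that every 3-connected $n$-vertex graph with valencies at most $\nu$ has a cycle through at least $n^\beta/2$ vertices.*

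The third result is the rounding guarantee for degree-bounded Steiner networks, relative to the linear programming relaxation.

**Lemma II.3** (Lau, Naor, Salavatipour, and Singh [11]; see also [12]). *Consider a graph with a set of terminals, a positive integer $r$, and a positive integer $b(v)$ for each vertex $v$. Suppose that numbers $x_e\in[0,1]$ sum to at least $r$ over every edge cut separating two terminals, and to at most $b(v)$ over the edges at each $v$. Then some subgraph has $r$ edge-disjoint paths between any two terminals, and has valency at most $2b(v)+3$ at each $v$.*

### D. Related Work

Johnson and Walters [13] improved the asymptotic bound $1/(2\rho)$ to $1/(2(\rho-1))$. Bounds that grow with $N$ are known for restricted topologies. Kelner, Lee, Price, and Teng [14] proved $\lambda_k=O(h^6\log h\cdot kd_1/N)$ for binary graphs with no $K_h$ minor. Lee [15] replaced $kd_1$ by $D_k$ for the normalized Laplacian, and obtained a sharp recurrence criterion for limits of minor-free graphs that extends the one of Gurel-Gurevich and Nachmias [16]. Our sum $\sum_k1/D_k$ is the finite form of Lee's series.

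A graph with at most $s$ cycle lengths has no $K_h$ minor for some $h$ polynomial in $s$ (by Lemma III.1 below). Eigenvalue bounds of this kind therefore lose a power of $s$, where we lose $\ln(s+2)$. For bounded degrees and bounded coherence, they force only $(\ln N)^{\Omega(1)}$ cycle lengths, and we obtain $N^{\Omega(1)}$. The loss is unavoidable for single eigenvalues: bounded-degree expanders show that a general bound $\lambda_k\le f(s)D_k/N$ requires $f(s)=\Omega(s)$. We bound sums over windows of the spectrum instead.

On the combinatorial side, expanders have linearly many cycle lengths [17], and sufficiently tough graphs have polynomially long cycles [18]. Our cut theorem yields polynomially many lengths when balanced cuts merely exceed $15d_1$. The exponent in Lemma II.2 deteriorates as the valency grows, so the main step is to pass to a subgraph of bounded valency.

Several ingredients are borrowed.

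- The use of the Erdős–Szekeres theorem and of sums of path lengths is standard [19]. Cycle lengths in subdivided ladders are studied in [20], and we claim no novelty for Lemma III.1.
- Connecting several sets of terminals, so that one set avoids the deleted vertices, is an idea of Chuzhoy and Khanna [21].
- High-degree vertices are removed before a spectral estimate in [22] as well.
- For $s=1$, our construction is essentially the thickened binary tree of [16]; see also [15].

## III. Small Cuts in Networks with Few Cycle Lengths

In this section, we prove the structural theorem behind our lower bound. We start with two lemmas.

### A. Cycle Lengths in Subdivided 3-Connected Graphs

Here we allow edges to have positive lengths, unrelated to the gains. The length of a path or cycle is then the sum of the lengths of its edges.

**Lemma III.1.** *If a graph with positive edge lengths has at most $s$ cycle lengths, then two disjoint paths $P,Q$ are joined by at most $t=(s^2+2)^2$ vertex-disjoint $P$–$Q$ paths.*

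*Proof:* Suppose not. By the Erdős–Szekeres theorem, after reversing $Q$ if necessary, there are $n=s^2+3$ disjoint $P$–$Q$ paths whose ends occur in the same order on $P$ and on $Q$. Let $r_i$ be the length of the $i$th path. Let $p_i$ be the sum of the positions of its two ends along $P$ and $Q$, so that $p_1<\dots<p_n$.

Paths $i<j$ lie on a cycle of length $\ell_{ij}=r_i+r_j+p_j-p_i$. For $1<j<n$, the difference $\ell_{1j}-\ell_{jn}$ equals $2p_j$ plus a constant. Hence the $s^2+1$ pairs $(\ell_{1j},\ell_{jn})$ are distinct, a contradiction. ∎

**Lemma III.2.** *For each $\nu\ge3$ there is a constant $\alpha$ with the following property. If a graph with at most $s$ cycle lengths contains a subdivision of a 3-connected graph $F$ with valencies at most $\nu$, then $F$ has at most $(s+2)^\alpha$ vertices.*

*Proof:* Give each edge of $F$ the length of the path that represents it. Then $F$ has at most $s$ cycle lengths, and $s\ge1$. By Lemma II.2, it suffices to show that every cycle $C$ of $F$ has $n\le20\nu^2s^2t^2$ vertices, with $t$ as in Lemma III.1. We may assume $n\ge3(s+1)$.

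Choose disjoint arcs $P_1,\dots,P_s$ of $C$, each with $\lfloor n/(s+1)\rfloor$ vertices. Let $Q_i$ be the path $C-V(P_i)$. By Lemma III.1 and Menger's theorem, some set $S$ of at most $st$ vertices meets every $P_i$–$Q_i$ path, for every $i$.

Let $V_i$ consist of the vertices of $P_i$ and of all components of $F-S$ that meet $P_i$. The sets $V_i$ are pairwise disjoint, and $V_i$ avoids $Q_i$. Every edge leaving $V_i$ has an end in $S$, so at most $\nu st$ edges leave $V_i$.

Suppose that each $F[V_i]$ contains two paths of different lengths between the ends of $P_i$. Substitute the shorter ones for the arcs, and then switch to the longer ones one at a time. This produces $s+1$ cycle lengths, which is impossible.

Hence for some $i$, all paths in $F[V_i]$ between the ends of $P=P_i$ have the same length. Write $h(v)$ for the position of $v$ along $P$. Any path in $F[V_i]$ that meets $P$ only in its ends $a<b$ can replace the segment from $a$ to $b$, so it has length $h(b)-h(a)$.

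*Few vertices of $P$ have a neighbor outside $P$.* Call such vertices *marked*. Suppose that a component of $F[V_i]-V(P)$ has three neighbors $a<b<c$ on $P$. Then it contains a vertex joined to them by three internally disjoint paths through the component, of lengths $l_a,l_b,l_c>0$. We get
$$(l_a+l_b)+(l_b+l_c)=h(c)-h(a)=l_a+l_c,$$
which is impossible. So each component has at most two neighbors on $P$. Since $F$ is 3-connected and $Q_i$ is nonempty, each component is incident with an edge leaving $V_i$. Each such edge accounts for at most two marked vertices, so at most $2\nu st$ vertices are marked.

*The path $P$ has few chords.* Suppose there are chords $ac$ and $bd$ with $a<b<c<d$. Follow $P$ to $a$, jump to $c$, go back along $P$ to $b$, jump to $d$, and continue along $P$. This path is longer than $P$ by $2(h(c)-h(b))$, a contradiction. So chords do not cross.

The span of any chord contains the span of a chord that is minimal under inclusion. An inner vertex of a minimal span is incident with no chord. It has valency at least 3, so it is marked. Thus every chord passes over a marked vertex $v$. By Lemma III.1, applied to the two parts of $P-v$, at most $t$ chords over $v$ are pairwise disjoint. Hence at most $2\nu t$ chords pass over $v$, and $P$ has at most $4\nu^2st^2$ chords.

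Every inner vertex of $P$ is marked or is an end of a chord. Therefore
$$\lfloor n/(s+1)\rfloor\le2+2\nu st+8\nu^2st^2\le9\nu^2st^2,$$
which gives $n\le20\nu^2s^2t^2$. ∎

### B. The Cut Theorem

**Theorem III.3.** *There is an absolute constant $\kappa$ with the following property. Let $G$ be a network, not necessarily connected, with degrees at most $\Delta>0$ and at most $s$ cycle lengths. Let $K\ge(s+2)^\kappa$. Then for every $U\subseteq V$ with $|U|\ge2$ there is $A\subseteq V$ such that*
$$\partial(A)\le15\Delta,\qquad |U\cap A|\ge|U|/K,\qquad |U\setminus A|\ge|U|/K .$$

*Proof:* Scale the gains so that $\Delta=1$. Call $|A\cap U|$ the *mass* of $A$. Put $m=|U|/K$ and $n=\lfloor K/10\rfloor$. Take $\alpha$ from Lemma III.2 with $\nu=284$, and choose $\kappa$ so large that $n>4\cdot10^5(s+2)^\alpha$ for every $s\ge0$. Suppose for a contradiction that
$$\partial(A)>15\quad\text{whenever $A$ and $V\setminus A$ both have mass at least } m. \tag{3}$$
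Applying (3) to a set of $\lceil m\rceil$ vertices of $U$ shows that $m>15$.

*Step 1: There are disjoint connected sets $X_1,\dots,X_n$, each of mass at least $2m$.*

Take a depth-first spanning forest. Call a vertex *heavy* if the subtree rooted at it has mass at least $2m$. If $n$ heavy vertices have no heavy child, their subtrees are the required sets. Otherwise, the heavy vertices can be partitioned into fewer than $n$ paths.

Every edge of $G$ joins a vertex to one of its ancestors. So the components left by deleting the heavy vertices are subtrees of mass less than $2m$. Start a cluster $\{v\}$ at each heavy vertex $v$, and call $v$ *full* once its cluster has mass at least $2m$. Process the components one at a time. Add each to the cluster of a neighbor that is not full, and discard it if there is no such neighbor. The clusters are connected and have mass less than $4m$. If $n$ vertices become full, their clusters are the required sets, so assume that fewer do.

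Collect the discarded components into groups of mass in $[m,3m)$, leaving a remainder of mass less than $m$. All edges leaving a group end at full vertices. By (3), there are at most $n/15$ groups. The discarded mass is thus less than $nm/5+m\le2nm$.

Now walk along each of the paths, merging consecutive clusters, and close a block as soon as its mass reaches $2m$. Each block is connected and has mass less than $6m$. Each path leaves a remainder of mass less than $2m$. If there were fewer than $n$ blocks, then $Km<2nm+6nm+2nm\le Km$. This proves Step 1. Fix a vertex $u_i\in X_i$ for each $i$.

*Step 2: For each $I\subseteq\{1,\dots,n\}$ with $|I|\ge2$, there is a subgraph $G_I$ of $G$, with valencies at most 71, that has the following property. If $|Z|\le2$ and $Z\subseteq V$ avoids $\bigcup_{i\in I}X_i$, then all $u_i$ with $i\in I$ lie in one component of $G_I-Z$.*

For each $i\in I$, add a terminal $y_i$ adjacent to all vertices of $X_i\cap U$. Put $x_e=30/|X_i\cap U|<1$ on these new edges, and $x_e=w_e\le1$ on the edges of $G$. The values sum to 30 at each terminal, and to at most 2 at each vertex of $G$.

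Consider a vertex set $A'$ with $y_i\in A'$ and $y_j\notin A'$. If $A'$ misses at least half of $X_i\cap U$, or contains at least half of $X_j\cap U$, then the new edges contribute at least 15 to its cut. Otherwise, (3) applies to $A'\cap V$, and the cut again has value at least 15.

Lemma II.3 now gives a subgraph $\Gamma$ with 15 edge-disjoint paths between any two terminals. Its valencies are at most 7 on $V$ and at most 63 on the terminals. Let $T_i$ be a minimal tree in $G[X_i]$ containing $u_i$ and the neighbors of $y_i$ in $\Gamma$. It has at most 64 leaves, so its valencies are at most 64. Obtain $G_I$ from $\Gamma$ by deleting the terminals and adding the trees $T_i$.

Deleting $Z$ removes at most 14 edges of $\Gamma$, so the terminals remain connected in $\Gamma-Z$. Each visit to a terminal $y_i$ can be replaced by a path in $T_i$, which avoids $Z$. This proves Step 2.

*Step 3: There is a connected subgraph $J$ of $G$, with valencies at most 284, that contains all $u_i$ and has the following property. For every $Z\subseteq V$ with $|Z|\le2$, some component $M_Z$ of $J-Z$ contains all but at most 288 of the $u_i$.*

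The graph $G_{\{1,\dots,n\}}$ contains a tree $T$ through all $u_i$. Consider a depth-first walk around $T$. It visits each vertex at most 72 times. Renumber the sets $X_i$ so that the walk first reaches $u_1,\dots,u_n$ in this order. Let $I_0,I_1,I_2$ be the residue classes of the indices modulo 3. Let $J$ be the component of $T\cup G_{I_0}\cup G_{I_1}\cup G_{I_2}$ that contains $T$.

Given $Z$, choose $a$ such that $Z$ avoids all $X_i$ with $i\in I_a$. By Step 2, the corresponding $u_i$ lie in one component $M_Z$ of $J-Z$. Cut the walk at its first visits to these vertices. Each resulting stretch contains at most two first visits to other vertices $u_i$. At most 144 stretches meet $Z$, and all the others lie in $M_Z$. This proves Step 3.

*Step 4: The contradiction.*

Apply Lemma II.1 to $J$. Each edge of the decomposition tree corresponds to a set $Z$ of at most two vertices. Direct that edge toward the side containing $M_Z$. Let $B$ be the bag at a node with no outgoing edge.

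Each component of $J-B$ lies on the far side of some tree edge at this node. It therefore avoids the corresponding $M_Z$ and contains at most 288 of the $u_i$. In particular $B\ne\emptyset$, and since $J$ is connected, $J-B$ has at most $284|B|$ components. Hence
$$n\le(1+284\cdot288)|B|<10^5|B| .$$
It follows that $|B|>4(s+2)^\alpha$, so the torso of $B$ is 3-connected. Since $J$ contains a subdivision of this torso, its valencies are at most 284. This contradicts Lemma III.2. ∎

## IV. Lower Bound for First-Order Network Coherence

In this section, we turn the cuts of Theorem III.3 into small Laplacian eigenvalues. Let $K$ be the least power of two with $K\ge(s+2)^\kappa$, and put $\Lambda=8K$. Then
$$\ln\Lambda\le(\kappa+4)\ln(s+2). \tag{4}$$

**Lemma IV.1.** *Let $G$ be as in Theorem III.3, and let $1\le m\le N$. Then $V$ can be partitioned into cells, with sizes in $[m,Km)$, such that any $k$ cells can be separated from one another by deleting edges of total gain at most $15\Delta k$.*

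*Proof:* Start with the single part $V$. While some part $U$ has at least $Km$ vertices, apply Theorem III.3 to $U$ in the whole graph $G$, and split $U$ into $U\cap A$ and $U\setminus A$. Both new parts have at least $m$ vertices.

The final cells are the leaves of a binary tree. Any $k$ leaves have $k-1$ pairwise lowest common ancestors in total. Delete the edges of the cuts used at these ancestors. A path between two of the chosen cells must cross the cut at their lowest common ancestor, so no such path survives. ∎

**Lemma IV.2.** *Let $W_1,\dots,W_k$ be disjoint vertex sets with $|W_i|\ge m>0$ and $\sum_i\partial(W_i)\le k\eta$. Then at least $k/2$ eigenvalues of $\mathbf L$, counting $\lambda_0$, are at most $4\eta/m$.*

*Proof:* At least $k/2$ of the sets satisfy $\partial(W_i)\le2\eta$. For a linear combination $f=\sum c_i\mathbf 1_{W_i}$ of their indicators,
$$f^\top\mathbf Lf\le2\sum c_i^2\,\partial(W_i)\le4\eta\sum c_i^2\le\frac{4\eta}{m}\|f\|^2 .$$
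The claim follows from the Courant–Fischer theorem. ∎

We can now bound the contribution of one window of the spectrum.

**Lemma IV.3.** *Let $G$ be a connected network with at most $s$ cycle lengths. For every integer $q\ge1$ with $\Lambda q\le N$,*
$$\frac1N\sum_{i=q}^{\Lambda q-1}\frac1{\lambda_i}\ge\frac{q}{2048\,D_q}.$$

*Proof:* Put $\Delta=D_q/q$. Delete all edges at $q$ vertices of largest degree. The deleted gain is at most $q\Delta$, and the remaining network has degrees at most $\Delta$. Apply Lemma IV.1 to it with $m=N/(\Lambda q)$.

For $0\le j<\log_2K$, put $m_j=2^jm$, and let $k_j$ be the number of cells with size in $[m_j,2m_j)$. Then
$$k_j\le\Lambda q,\qquad\sum_jk_jm_j\ge\frac N2,\qquad q\sum_jm_j\le qKm=\frac N8. \tag{5}$$

Suppose that $k_j\ge q$. The corresponding cells can be separated in $G$ by deleting edges of total gain at most $15\Delta k_j+q\Delta\le16\Delta k_j$. For each of these cells, take the union of the remaining components that meet it. These unions are disjoint, and their values of $\partial$ in $G$ sum to at most $32\Delta k_j$. By Lemma IV.2, at least $k_j/2$ eigenvalues of $G$ are at most $z_j=128\Delta/m_j$.

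Let $\phi(z)$ count the indices $i$ with $q\le i<\Lambda q$ and $\lambda_i\le z$. We have shown that $\phi(z_j)\ge k_j/2-q$ when $k_j\ge q$, and this is trivial when $k_j<q$. The intervals $[z_j,2z_j)$ are disjoint, so
$$\sum_{i=q}^{\Lambda q-1}\frac1{\lambda_i}=\int_0^\infty\frac{\phi(z)}{z^2}\,\mathrm dz\ge\sum_j\frac{\phi(z_j)}{2z_j}\ge\frac1{256\Delta}\sum_jm_j\Big(\frac{k_j}2-q\Big).$$
By (5), the last sum is at least $N/8$. ∎

Adding up the windows leads to our main theorem.

**Theorem IV.4.** *There is an absolute constant $c>0$ such that every connected network with $N\ge2$ vertices, arbitrary positive gains, and at most $s$ cycle lengths satisfies*
$$H_{\mathrm{FO}}\ge\frac{c}{\ln(s+2)}\sum_{k=1}^N\frac1{D_k}. \tag{6}$$
*In particular, if all degrees are at most $\Delta$, then*
$$H_{\mathrm{FO}}\ge\frac{c\ln N}{\Delta\ln(s+2)},\qquad\text{that is,}\qquad s+2\ge N^{c/(\Delta H_{\mathrm{FO}})}. \tag{7}$$

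*Proof:* The function $g(k)=k/D_k$ is nondecreasing and at most $1/\rho$. Let $r=\lfloor\log_\Lambda N\rfloor$. The windows with $q=\Lambda^j$, $0\le j<r$, are disjoint. So (1) and Lemma IV.3 give
$$\sum_{j=0}^{r-1}g(\Lambda^j)\le4096\,H_{\mathrm{FO}} .$$

Now split the sum $\sum_k1/D_k=\sum_kg(k)/k$. The term $k=1$ is at most $1/\rho$. For $1\le j<r$, the terms with $\Lambda^{j-1}<k\le\Lambda^j$ add up to at most $g(\Lambda^j)\ln\Lambda$. Since $N<\Lambda^{r+1}$, the remaining terms add up to at most $(2\ln\Lambda)/\rho$. Using (2), we obtain
$$\sum_{k=1}^N\frac1{D_k}\le\Big(4096\,H_{\mathrm{FO}}+\frac3\rho\Big)\ln\Lambda\le4120\,H_{\mathrm{FO}}\ln\Lambda .$$
Together with (4), this proves (6). Inequality (7) follows from $D_k\le k\Delta$. ∎

## V. Deterministic Networks Attaining the Lower Bound

In this section, we show that (2) and (6) together determine the least possible coherence, up to constant factors, for a wide class of degree distributions.

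### A. Degree Profiles

**Definition V.1.** Fix $1\le\theta<2$. A *$\theta$-profile* is a real sequence $1=a_0\le a_1\le\cdots$ with $a_{j+1}\le\theta a_j$. A binary network *follows the profile with tolerance $\tau$* if
$$a_j/\tau\le d_k\le\tau a_j\qquad\text{for all }k,\text{ where }j=\lfloor\log_2(N/k)\rfloor .$$

Thus, about a fraction $2^{-j}$ of the vertices have degree of order at least $a_j$. The condition $\theta<2$ keeps the average degree bounded. Bounded degrees correspond to $a_j=1$, and an exponential tail to $a_j=1+j/2$. A power law with exponent $\gamma>2$ corresponds to $a_j=2^{j/(\gamma-1)}$.

### B. Construction

For each $n\ge3$, fix a connected graph $Y_n$ on $n$ vertices, with valencies at most 4 and all effective resistances at most an absolute constant $R$. For large $n$ we take 4-regular expanders [23]. For small $n$, including $n=3$, we take paths.

Given a profile and integers $h,s\ge1$, put $b=\max\{1,\lfloor\log_2s\rfloor\}$ and $r=\lceil h/b\rceil$. Let $j_i=ib$ for $0\le i<r$, and let $j_r=h$. We build a network as follows.

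1. Create layers $V_0,\dots,V_r$ with $|V_i|=2^{h-j_i}$. The single vertex of $V_r$ is the root.
2. For $i<r$, divide $V_i$ into $|V_{i+1}|$ equal groups, and give each group its own parent in $V_{i+1}$.
3. On each group of $V_i$ together with its parent, place a copy of the graph $Y_n$ of that order. Replace each of its edges by $\lceil a_{j_i}\rceil$ internally disjoint paths of length two. Call the result a *module*.
4. Write $V_0=\{v_1,\dots,v_{2^h}\}$. Attach $\lceil a_j\rceil$ leaves to $v_k$, where $j=\lfloor\log_2(2^h/k)\rfloor$.

The modules between $V_i$ and $V_{i+1}$ have at most $8a_{j_i}|V_i|$ path midpoints. So the total number of vertices is at most
$$11\sum_{j=0}^h2^{h-j}a_j\le2^{h+p},\qquad p=\Big\lceil\log_2\frac{11}{1-\theta/2}\Big\rceil. \tag{8}$$

### C. The Least Coherence

**Theorem V.1.** *For each $1\le\theta<2$ there is $\tau_0$ such that the following holds for all $\tau\ge\tau_0$, all $\theta$-profiles, and all integers $N\ge2$ and $s\ge1$. Let $H^*$ be the least coherence of a connected binary $N$-vertex network that follows the profile with tolerance $\tau$ and has at most $s$ cycle lengths. Then*
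$$H^*\asymp1+\frac1{\ln(s+2)}\sum_{j=0}^{\lfloor\log_2N\rfloor}\frac1{a_j}, \tag{9}$$
*where the implied constants depend only on $\theta$ and $\tau$. The upper bound is achieved by a network with no cycle longer than $2s+2$.*

*Proof:* We first prove the lower bound. If $j=\lfloor\log_2(N/k)\rfloor$, then
$$D_k\le\tau\sum_{l\ge j}N2^{-l}a_l\le\frac{\tau N2^{-j}a_j}{1-\theta/2}.$$
Each $j\le\log_2N$ arises from at least $N2^{-j}/3$ values of $k$, because $\lfloor x\rfloor-\lfloor x/2\rfloor\ge x/3$ for $x\ge1$. Hence
$$\sum_{k=1}^N\frac1{D_k}\ge\frac{1-\theta/2}{3\tau}\sum_{j=0}^{\lfloor\log_2N\rfloor}\frac1{a_j},\qquad\rho\le\frac{\tau}{1-\theta/2}.$$
The lower bound now follows from (2) and (6).

For the upper bound, put $h=\lfloor\log_2N\rfloor-p$. If $h<1$, then $N$ is bounded in terms of $\theta$, and a path will do. Otherwise, take the network constructed above. By (8), it has at most $N$ vertices. Bring its order up to $N$ by attaching further leaves as evenly as possible to $V_0$. Each vertex of $V_0$ receives at most $2^{p+1}$ of them.

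*Cycle lengths.* The modules are glued along cut vertices in a tree-like way, so every cycle lies in one module. A cycle in a module has length 4 or twice the length of a cycle of $Y_n$, where $n\le2^b+1$. For $s\ge2$ we have $2^b\le s$, so all lengths lie in $\{4,6,\dots,2s+2\}$. For $s=1$ only the path $Y_3$ is used, so every cycle has length 4.

*Degrees.* Give $v_k$ the rank $\lfloor\log_2(2^h/k)\rfloor$. Give the vertices of $V_i$ the rank $j_i$ for $i\ge1$, and give all other vertices rank 0. A vertex of rank $l$ has degree at most $Ca_l$, where $C$ depends only on $\theta$. For $l\ge1$, at most $3\cdot2^{h-l}$ vertices have rank at least $l$. For $0\le l\le h$, at least $2^{h-l}$ vertices have degree at least $a_l$.

If $j=\lfloor\log_2(N/k)\rfloor$, then $2^{h-j-1}<k<2^{h+p+1-j}$. Fewer than $k$ vertices have rank at least $j+3$, so $d_k\le Ca_{j+2}\le4Ca_j$. In the other direction,
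$$d_k\ge a_{\max\{0,\,j-p-1\}}\ge2^{-p-1}a_j .$$
Thus the network follows the profile with a tolerance $\tau_0$ that depends only on $\theta$.

*Coherence.* For $i<r$, the resistance between a vertex of $V_i$ and its parent is at most $2R/a_{j_i}$. Every vertex lies in a layer or is adjacent to one. So the resistance from any vertex to the root is at most
$$1+2R\sum_{i=0}^{r-1}\frac1{a_{ib}}\le1+2R+\frac{2R}{b}\sum_{j=1}^h\frac1{a_j},$$
where we used that the profile is nondecreasing. Since $b\ge\frac12\ln(s+2)$, the upper bound follows from (1) and the triangle inequality. ∎

## VI. Result Analysis

Table I evaluates (9) for the three standard profiles. Its last column gives the condition under which $H^*$ stays bounded as $N\to\infty$, with $s\ge1$ allowed to depend on $N$.

**Table I.** Least coherence of binary networks with at most $s\ge1$ cycle lengths.

| Degree profile | Order of $H^*$ | $H^*$ is bounded if and only if |
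|---|---|---|
| bounded | $1+\dfrac{\ln N}{\ln(s+2)}$ | $s\ge N^{\Omega(1)}$ |
| exponential tail | $1+\dfrac{\ln\ln N}{\ln(s+2)}$ | $s\ge(\ln N)^{\Omega(1)}$ |
| power law, $\gamma>2$ | $1$ | always |

The first two rows confirm part of the explanation proposed in [4]. When the degree tail is exponential or lighter, cycles of many lengths are necessary for bounded coherence. The last row shows that hubs and loops can substitute for each other. A scale-free network whose only cycles have length four can have bounded coherence, so having a single cycle length does not by itself explain the behavior of the Koch network.

Since Theorem IV.4 allows arbitrary gains, it also shows that this substitution relies on the large total gain of the hubs. Suppose that the total gain of every agent is capped at 1, as with Metropolis weights. Then (7) gives $H_{\mathrm{FO}}\ge c\ln N/\ln(s+2)$, however many neighbors the hubs have and however the gains are tuned. Under such a cap, every noise-resistant family has polynomially many cycle lengths.

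These results have three limitations. First, (6) is only a necessary condition, and a particular network may have much larger coherence, as the Farey graph does. Second, sharpness is proved for $s\ge1$ and for degrees prescribed up to a constant factor. We do not claim it for trees or for every exact degree sequence. Third, our constant $c$ is very small, so the bound concerns scaling and does not improve on (2) numerically at practical sizes.

## VII. Conclusion

We have studied how the degrees and the cycle lengths of a network limit its first-order coherence. We first proved that few cycle lengths force a polynomially balanced cut of weight at most 15 times the maximum degree. We then derived a lower bound on the coherence of every connected undirected network with positive gains, in which the number of cycle lengths enters only through its logarithm. Finally, we constructed binary networks that show this bound, combined with the average-degree bound, to be sharp up to constant factors for every $\theta$-profile with $\theta<2$ and every $s\ge1$.
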